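# Horizon-Independent Profile and Polynomial Swap Regret in Polyhedral Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Pollatos and Marchesi (2026) showed that linear swap regret in self-play can be held to order $T^{1/3}$, up to logarithms, on polytopes given by inequalities, and to order $\log T$ in extensive-form games. We give uncoupled dynamics whose regret is polynomial in the input size and independent of $T$, against much larger comparator classes. The bound covers profile swap regret and all deviations in the span of a given feature map, such as all polynomial maps of a fixed degree. It holds in every multi-affine game on rational polytopes, accessed only through linear optimization oracles, and each round takes polynomial time. The proof requires no stability of fixed points. It combines a geometric ramp of one-step optimism with a projective ellipsoid method that selects a few deviations to monitor.

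## 1 Introduction

When all players of a game run the same learning rule, regret can grow far more slowly than the adversarial rate $\sqrt T$. In normal-form games it need not grow at all. This is now known for external regret (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026) and for swap regret (Mai, 2026). The swap bound is polynomial in the number of pure strategies, which can be exponential in the size of an extensive-form game (EFG) or another polyhedral game.

Pollatos and Marchesi (2026) approach these games through *linear swap regret*, whose comparators are the affine self-maps of the strategy polytope. For input size $D$, they obtain $\widetilde O(\mathrm{poly}(D)T^{1/3})$ on polytopes given by inequalities. In perfect-recall EFGs with $n$ players and $M$ terminal sequences per player, they obtain $O(n^2M^4\log T)$. They leave open whether polylogarithmic regret is possible on all such polytopes. We ask for more.

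> **Q1:** *Can efficient uncoupled dynamics keep linear swap regret below a polynomial in the input size, for all $T$ and on every rational polytope?*

Stronger notions can also be minimized efficiently. Zhang et al. (2024, 2025) handle low-degree polynomial deviations and, more generally, deviations of polynomial dimension. Arunachaleswaran et al. (2025) handle *profile swap regret*, which characterizes non-manipulability and is NP-hard even to evaluate. To our knowledge, the efficient guarantees for these notions are of order $\sqrt T$, even in self-play.

> **Q2:** *Is the same bound possible for nonlinear deviations and for profile swap regret, with only oracle access to the polytopes?*

Both answers are yes. Section 3 defines the size parameter $D$ and a quantity $\mathrm{Reg}^\psi$ that dominates all three regrets.

**Theorem 1 (Main results).** *Consider an $n$-player multi-affine game with losses in $[-1,1]$, rational strategy polytopes given by linear optimization oracles, and feature maps $\psi_i$. If all players follow Algorithm 1, then for every player $i$ and every $T\ge1$,*
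$$\max\{\mathrm{LinReg}_i(T),\ \Phi^\psi\mathrm{Reg}_i(T),\ \mathrm{ProfReg}_i(T)\}\le \mathrm{Reg}^\psi_i(T)\le \mathrm{poly}(D).$$
*In particular, regret against all polynomial deviations of degree $r$ can be held to $D^{O(r)}$. Round $t$ takes $\mathrm{poly}(D,t)$ bit operations and oracle calls deterministically, or $\mathrm{poly}(D,\log(t+1))$ in expectation with private random bits. The regret bound holds with certainty in both implementations.*

Inequality-described and sequence-form polytopes have efficient optimization oracles, so Theorem 1 removes the horizon from both bounds of Pollatos and Marchesi. Their results retain two advantages. Our polynomial has high degree, so their EFG bound is smaller at moderate horizons. They also reach time $\mathrm{poly}(D,\log T)$ per round without randomness.

**Technical overview.** Each player monitors a short list of deviations, each with a regret budget. Play proceeds in blocks of polynomial length. For each block, the player computes an expected fixed point of a weighted average of these deviations. This point may jump arbitrarily between blocks.

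Within a block, the player tilts its strategy against the previous loss, with a step size that grows geometrically. The tilt earns a quadratic gain in every direction of loss space. By the Cayley–Hamilton theorem, the opponents' tilts spoil this gain only at fourth order. A determinant bound then lets us shrink the tilts until the gains pay for the fourth-order errors. As a result, all budgets are respected whenever their reciprocals have a small sum.

A projective ellipsoid method chooses the deviations to monitor. It discards a comparator only after its regret has become very negative. That surplus pays for following the comparator at a coarser scale, where budgets are larger.

**Table 1.** Cumulative regret. Here $N$ counts pure strategies.

| Reference | Setting | Comparator | Regret |
|---|---|---|---|
| Mai (2026) | Normal form; self-play | Full swap | $\mathrm{poly}(n,N)$ |
| Zhang et al. (2025); Anagnostides et al. (2026) | Oracle access; adversarial | Polynomial dimension | $\mathrm{poly}(D)\sqrt T$ |
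| Arunachaleswaran et al. (2025) | Polytopes; adversarial | Profile swap | $O(\sqrt T)$ |
| Pollatos and Marchesi (2026) | Inequalities; self-play | Linear | $\widetilde O(\mathrm{poly}(D)T^{1/3})$ |
| Pollatos and Marchesi (2026) | EFGs; self-play | Linear | $\mathrm{poly}(D)\log T$ |
| **This work** | Polytopes with oracle access; self-play | Linear, polynomial dimension, profile swap | $\mathrm{poly}(D)$ |

## 2 Further Related Work

**Fast rates in normal form.** Our multiplicative tilt and reciprocal potential adapt ideas that Soleymani and Piliouras (2026) developed for external regret. Daskalakis et al. (2021) discovered the high-order smoothness of self-play. Dagan et al. (2026) derive it by making the step size complex, approximating losses by polynomials, and applying Markov-type inequalities. Lemma 4 follows their method. Ha (2026) obtains a finite-order recurrence for Optimistic Hedge nonconstructively. We use an explicit recurrence for the linearized dynamics only.

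**Learning with oracles.** Semi-separation is due to Daskalakis et al. (2025), and expected fixed points to Zhang et al. (2024). Zhang et al. (2025) compute the latter by the ellipsoid-against-hope method of Papadimitriou and Roughgarden (2008). Lemma 3 adds a second-moment condition, using a volume argument of Alexandrov–Bakelman–Pucci type.

**Linear programming.** Lemma 5 is a nonsymmetric relative of the scaled-projection bounds of Stewart (1989) and Todd (1990). Section 5.2 combines projective rescaling in the spirit of Karmarkar (1984) with the shallow cuts and Diophantine rounding of Grötschel et al. (1988).

## 3 Preliminaries

**Classical tools.** Norms are Euclidean or spectral unless stated otherwise, $\mathbb B$ is the unit ball, and $\operatorname{sym}X=(X+X^\top)/2$. The first three facts below are in Grötschel et al. (1988, Chs. 3–6).

- **(T1)** For rational polyhedra with a known bound on vertex or facet encoding length, optimization and separation are polynomial-time equivalent. For such a polytope one can compute the affine hull and decompose any point into vertices. In dimension $d$ one can also find rational affine coordinates in which the polytope lies between $\mathbb B/(4d^2)$ and $\mathbb B$.
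- **(T2)** Let $\mathcal E$ be an ellipsoid of dimension between $2$ and $k$. Suppose the interior of a halfspace misses a point of the concentric $\frac1{2k}$-dilate of $\mathcal E$. The shallow-cut update encloses their intersection in an ellipsoid of volume at most $e^{-1/(20k)}\operatorname{vol}\mathcal E$, contained in the $3$-dilate of $\mathcal E$.
- **(T3)** Given $v\in\mathbb Q^k$ and $\varepsilon\in(0,1)$, one can find in polynomial time an integer $1\le m\le2^{k^2}\varepsilon^{-k}$ and $\bar v\in\mathbb Z^k$ with $\|mv-\bar v\|_\infty\le\varepsilon$.
- **(T4)** Markov's inequality: a real polynomial $f$ of degree at most $q$ satisfies $\max_{[0,1]}|f'|\le2q^2\max_{[0,1]}|f|$.

**Polyhedral games.** Player $i$ has a rational polytope $P_i$ of dimension $d_i\ge1$ with vertex set $\mathcal A_i$. Its loss $L_i:\prod_jP_j\to[-1,1]$ is affine in each argument, with gradient $\ell_i(x_{-i})$ in its own strategy. Let $d=\max_id_i$. After applying (T1) and dividing the losses by $4d^2$, we may assume
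$$\tfrac1{4d^2}\mathbb B\subseteq P_i\subseteq\mathbb B\subset\mathbb R^{d_i},\qquad\|\ell_i(x_{-i})\|\le1.\tag{1}$$

**Online learning.** In round $t$, player $i$ chooses a distribution $y_i^t$ on $\mathcal A_i$ with mean $x_i^t$. It observes a signal $\omega_i^t$ in a rational polytope $\Omega_i$, also given by an oracle. The first $d_i$ coordinates of a signal $\omega$ are written $\ell$, and those of $\omega_i^t$ equal $\ell_i(x^t_{-i})$. Standard full-information feedback is the case $\omega=\ell$, with $\Omega_i$ a cube. Further coordinates are optional and may, for example, record an opponent's strategy.

A *feature map* $\psi_i$ sends vertices to rational vectors whose coordinates include $(1,a)$. The parameter $D$ bounds $n$, all dimensions, the encoding lengths of the vertices of $P_i$ and $\Omega_i$, and the time to evaluate $\psi_i$. Players share only the size parameters and the round count. We omit $i$ when possible.

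**Regret.** Let $\Phi^\psi$ consist of all maps $\phi:\mathcal A\to P$ that are linear in $\psi(a)$, and set
$$\Phi^\psi\mathrm{Reg}(T)=\max_{\phi\in\Phi^\psi}\sum_{t\le T}\mathbb E_{a\sim y^t}\langle\ell^t,a-\phi(a)\rangle .$$
Restricting to affine $\phi$ gives $\mathrm{LinReg}$. Taking the monomials of degree at most $r$ as features gives the degree-$r$ deviations.

Let $\operatorname{gap}(x,\omega)=\max_{x'\in P}\langle\ell,x-x'\rangle$. The profile swap regret $\mathrm{ProfReg}(T)$ is the least value of $\sum_r\lambda_r\operatorname{gap}(x_r,\omega_r)$ over all decompositions
$$\sum_{t\le T}(1,\omega^t)(1,x^t)^\top=\sum_r\lambda_r(1,\omega_r)(1,x_r)^\top,\qquad\lambda_r\ge0,\ x_r\in P,\ \omega_r\in\Omega .$$
When the signal records the opponent's strategy, this is the definition of Arunachaleswaran et al. (2025).

A *test* is a matrix $G$, with values $g_G(a,\omega)=(1,\omega)^\top G\psi(a)$. It is *valid* if $g_G\le\operatorname{gap}$ on $\mathcal A\times\Omega$. Define
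$$\mathrm{Reg}^\psi(T)=\max_{G\text{ valid}}\sum_{t\le T}\mathbb E_{a\sim y^t}\,g_G(a,\omega^t).$$
By (1), a valid test gains at most $2$ per round.

## 4 Algorithmic Framework

Write $\hat G=(1,G)\in\mathbb R^k$ for a test with the coordinate $1$ prepended.

**Proposition 2 (Tests).**

1. *$\mathrm{Reg}^\psi$ is at least each of $\mathrm{LinReg}$, $\Phi^\psi\mathrm{Reg}$ and $\mathrm{ProfReg}$.*
2. *For some $L=\mathrm{poly}(D)$, the maximum defining $\mathrm{Reg}^\psi$ is always attained in the set $\mathcal F$ of valid tests for which $\hat G$ has norm at most $2^L$ and a common denominator at most $2^L$.*
3. *Given a rational test $G$ and a vertex $a$, a polynomial-time* validation *either fails and returns $\omega$ with $g_G(a,\omega)>\operatorname{gap}(a,\omega)$, or returns a distribution of vertices $a'$ with $g_G(a,\omega)\le\mathbb E\langle\ell,a-a'\rangle$ for all $\omega\in\Omega$.*

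Appendix A gives the proof.

**Accounts and base distributions.** An *account* $e$ consists of a test $G_e$, not necessarily valid, and a positive budget. Its *balance* $\beta_e$ is the budget minus the test's total gain since the account was opened. Given weights $w_e$, let $a'_e$ be the random vertex returned by validating $G_e$ at $a$, and set
$$\xi_e(a)=\mathbb E[a-a'_e],\qquad V(a)=\sum_ew_e\xi_e(a),\qquad S(a)=\sum_ew_e\,\mathbb E\big[(a-a'_e)(a-a'_e)^\top\big].$$

**Lemma 3 (Base distribution).** *Let $w_e\ge0$, $\sum_ew_e\le1$ and $\epsilon\in(0,1)$. One can find either a failed validation, or a finitely supported distribution $\nu$ of pairs $(a,u)\in\mathcal A\times\mathbb B$ on whose support all validations succeed and*
$$\|\mathbb E_\nu V(a)\|\le\epsilon,\qquad\operatorname{sym}\mathbb E_\nu[V(a)u^\top]\succeq\tfrac1{4d}\mathbb E_\nu S(a)-\epsilon I.\tag{2}$$
*The time is polynomial in the input length and $1/\epsilon$. With random bits, the expected time is polynomial in the input length and $\log(1/\epsilon)$.*

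The first condition makes $\nu$ an approximate expected fixed point. The second says that reweighting $\nu$ along the labels $u$ can move $\mathbb EV$ in every direction in which the deviations move. Appendix B gives the proof.

**Parameters.** Consider square matrices whose columns are coordinate vectors or differences of vertices of one $P_i$. Let $\Delta=2^{-\mathrm{poly}(D)}$ bound their nonzero absolute determinants from below. Set
$$\eta=\frac1{192n^2d^3},\qquad\chi=\frac{d(6d)^d}{\Delta}.$$
Let $q\ge64$ be the least integer with
$$2^{q/2}\ge6\max\{(4q^2)^{nd},\ nd\chi^2\},\tag{3}$$
and put
$$J=q^5+q,\quad\rho=1-q^{-4},\quad s_j=\rho^{J-j},\quad\kappa=\Big(\frac{128nd^2J^2}{\eta}\Big)^2,\quad\epsilon_b=\frac1{4Jb^2}.$$
Then $q$, $J$ and $\kappa$ are polynomial in $D$.

> **Algorithm 1: LEDGER** (Learning with Ellipsoids, Deviation budgets and GEometric Ramps)
>
> For blocks $b=1,2,\dots$:
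>
> 1. Let the manager of Section 5.2 open and close accounts.
> 2. Set $w_e=\kappa/\beta_e^2$ for the open accounts and apply Lemma 3 with $\epsilon=\epsilon_b$. If a validation fails, report it to the manager and return to line 1.
> 3. Take a singular value decomposition $M:=\mathbb E_\nu[V(a)u^\top]+2\epsilon_bI=\sum_p\sigma_pv_p\tilde v_p^\top$.
> 4. Set $\alpha_p=\min\{1,\chi\sqrt{\sigma_p}\}$, $\ W=\sum_p\alpha_p\tilde v_pv_p^\top$, $\ \bar u=\mathbb E_\nu u$ and $\ell^0=0$.
> 5. For $j=1,\dots,J$, play the $a$-marginal $y^j$ of $\nu(a,u)\big(1-\eta s_j\langle u-\bar u,W\ell^{j-1}\rangle\big)$. Observe the signal, with loss $\ell^j$, and update the balances.

The factor in line 5 has mean one and lies in $[0,2]$, so $y^j$ is a distribution.

## 5 Regret Analysis

Section 5.1 shows that no account exhausts its budget. Section 5.2 chooses accounts for which this controls every valid test.

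### 5.1 General budget bound

Fix a block and let $A=\max_i\|W_i\ell_i^1\|$.

**Lemma 4 (Gain along a ramp).** *For every player $i$ and unit vector $v$, the numbers $z_j=\langle v,\ell_i^j\rangle$ satisfy*
$$\sum_{j=2}^Js_jz_{j-1}z_j\ge\max_{1\le j\le J}z_j^2-2^{-q/2}A^4.$$

*Proof sketch.* The losses are nearly a polynomial in $s_j$. Cayley–Hamilton bounds the linearized part of the approximation error by a small multiple of the polynomial's maximum. The remaining error is of order $2^{-q/2}A^2$. Appendix C gives the full proof.

**Lemma 5 (Displacement bounds).** *Let $m_{ep}=\mathbb E_\nu|\langle v_p,\xi_e(a)\rangle|$. For every $p$,*
$$\sum_ew_em_{ep}^2\le4d\sigma_p,\qquad\sum_ew_em_{ep}\le\chi\sigma_p .$$

*Proof sketch.* The first bound follows from (2). The second uses Cramer's rule and the Cauchy–Binet formula. Appendix D gives the full proof.

**Theorem 6 (Budgets are respected).** *Suppose each player opens accounts, adaptively, whose reciprocal budgets sum to at most $1/\kappa$ over the whole play. Then in self-play every balance is positive at every block boundary.*

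*Proof.* Let $\Psi_i=\sum_e\kappa/\beta_e$, summed over the open accounts of player $i$. Openings add at most $1$ to $\Psi_i$ in total, and closings decrease it. We show by induction that block $b$ keeps balances positive and raises $\sum_i\Psi_i$ by at most $n/(2b^2)$.

By the induction hypothesis, $\sum_i\Psi_i\le2n$ before the block. Hence $\beta_e\ge\kappa/(2n)\ge4J$ and $\sum_ew_e\le4n^2/\kappa\le1$, as Lemma 3 requires.

Let $r_e=\sum_j\mathbb E_{y^j}\langle\ell^j,\xi_e(a)\rangle$, so $|r_e|\le2J\le\beta_e/2$. By validation, the new balance is at least $\beta_e-r_e>0$. Since $1/(1-x)\le1+x+2x^2$ for $x\le1/2$, the increase of $\Psi_i$ is at most
$$\sum_ew_er_e+2\sum_e\frac{w_e}{\beta_e}r_e^2.\tag{4}$$
Put $\mu_p=\max_j|\langle v_p,\ell^j\rangle|$ and $E_i=\sum_p\alpha_p\sigma_p\mu_p^2$.

*First-order term.* With $\bar V=\mathbb E_\nu V$, line 5 gives
$$\mathbb E_{y^j}V=\bar V-\eta s_j\big(M-2\epsilon_bI-\bar V\bar u^\top\big)W\ell^{j-1}.$$
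We have $MW=\sum_p\alpha_p\sigma_pv_pv_p^\top$, $\sigma_p\le3$ and $\|\bar V\|\le\epsilon_b$. The terms not involving $M$ contribute at most $2\epsilon_b$ per round. Applying Lemma 4 to each $v_p$ gives
$$\sum_ew_er_e\le-\eta E_i+3d\eta\,2^{-q/2}A^4+\frac1{2b^2}.$$

*Second-order term.* We have $|r_e|\le2J\sum_p\mu_pm_{ep}$, so $r_e^2\le4J^2d\sum_p\mu_p^2m_{ep}^2$. Lemma 5 and $\beta_e\ge\kappa/(2n)$ give
$$\sum_e\frac{w_e}{\beta_e}m_{ep}^2\le\frac{8nd\,\sigma_p}{\kappa}.$$
Since $1/\beta_e=\sqrt{w_e/\kappa}$, Lemma 5 also gives
$$\sum_e\frac{w_e}{\beta_e}m_{ep}^2=\frac1{\sqrt\kappa}\sum_e(w_em_{ep})(\sqrt{w_e}\,m_{ep})\le\frac{2\sqrt d\,\chi\,\sigma_p^{3/2}}{\sqrt\kappa}.$$
The smaller of these bounds is at most $8nd\,\alpha_p\sigma_p/\sqrt\kappa$. The second term of (4) is therefore at most $64nd^2J^2E_i/\sqrt\kappa=\eta E_i/2$.

*Cancellation.* By Cauchy–Schwarz, $\|\ell_i^1\|\le1$ and $\alpha_p^4\le\chi^2\alpha_p\sigma_p$,
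$$\|W_i\ell_i^1\|^4\le\sum_p\alpha_p^4\langle v_p,\ell_i^1\rangle^2\le\chi^2E_i .$$
Thus $A^4\le\chi^2\sum_iE_i$. The increase of $\sum_i\Psi_i$ is at most
$$\eta\Big(3nd\chi^2\,2^{-q/2}-\frac12\Big)\sum_iE_i+\frac n{2b^2},$$
and the bracket is nonpositive by (3). ∎

### 5.2 From budgets to all valid tests

Fix a player. Let $\gamma(z)$ be the first coordinate of $z\in\mathbb R^k$. For a set $I$ of rounds, let $R_I$ be the linear functional that ignores this coordinate and sends $\hat G$ to the gain of $G$ over $I$. Set
$$\delta=10^{-4}k^{-10},\qquad\varepsilon=\frac{2^{-2L}}{2k},\qquad C_0=2^{2L+4+k^2}\varepsilon^{-k}.$$
Let $U_0=\mathrm{poly}(D)$ be the least positive integer with
$$e^{\delta U_0/(2k)}\ge\max\{C_0,\ 45k^3U_0\}.\tag{5}$$

**Runs.** A *run* has a scale $K\ge8J$, a length $U$ that is a multiple of $U_0$, and a subspace $H\ni\hat0=(1,0)$ of dimension at least two. It starts from the ellipsoid $\mathcal E=2^L\mathbb B\cap H$ and performs $U$ steps.

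In a step, write $\mathcal E=\{o+\sum_pt_pf_p:\|t\|\le1\}$. The *probes* are the $2\dim H$ points $o\pm f_p/(2k)$.

- **(a)** If some probe has $\gamma\notin(0,1]$, apply (T2) with the inequality $\gamma\ge0$ or $\gamma\le1$. This ends the step.

Otherwise, write each probe as $z=\gamma(z)\hat G_z$ and open an account for $G_z$ with budget $\delta K/\gamma(z)$. Let $I$ be the rounds since this opening. The step ends at the first of two events.

- **(b)** After some block, $R_I(o)/K\le-\delta$. Let $\lambda$ be the convex combination of the functionals $R_I/K$ before and after that block for which $\lambda(o)=-\delta$.
- **(c)** One of these accounts fails a validation at some $(a,\omega)$. Let $\lambda=R_I/K$, and apply (T2) with the homogenization of the inequality $g_G(a,\omega)\le\operatorname{gap}(a,\omega)$.

In both cases, close the accounts, put $\lambda'=\lambda-5k^2\delta\gamma$, and replace the ellipsoid by its image under $z\mapsto z/(1-\lambda'(z))$.

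**Lemma 7 (One run).** *Suppose balances stay positive. For every $G\in\mathcal F$ with $\hat G\in H$, the gain of $G$ since the run began is always at most $2UK$. If the run completes, one can compute a hyperplane $H'$ of $H$, containing $\hat0$, such that every $G\in\mathcal F$ with $\hat G\in H\setminus H'$ has gained at most $2UK-Ke^{\delta U/(2k)}$.*

*Proof sketch.* The ellipsoid contains each $\hat G$ divided by its accumulated surplus. Every step shrinks the volume, so all tests with a small surplus end up in a thin slab. Diophantine approximation rounds the slab to a hyperplane. Appendix E gives the full proof.

**The manager.** Level $h=0,1,\dots$ performs runs with
$$U_h=(h+1)U_0,\qquad K_h=(4k)^hK_0,\qquad K_0=4\kappa k^2U_0/\delta .$$
Level $0$ starts with $H=\mathbb R^k$, and the other levels start idle. When a run at level $h$ completes, the level begins a run on $H'$, or idles if $\dim H'=1$. It also requests a restart of level $h+1$.

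That restart takes place at the first strictly later block boundary by which $K_{h+1}$ rounds have been played. A restarted level abandons any current run, closes its accounts, and begins a run on $\mathbb R^k$.

*Proof of the regret bound in Theorem 1.* Each start of a level produces at most $k$ runs, so level $h$ has at most $k^{h+1}$ runs in total. Each step opens at most $2k$ accounts, with budgets at least $\delta K_h$. The reciprocal budgets therefore sum to at most
$$\sum_{h\ge0}\frac{k^{h+1}\cdot U_h\cdot2k}{\delta K_h}=\frac{2k^2U_0}{\delta K_0}\sum_{h\ge0}\frac{h+1}{4^h}\le\frac1\kappa .$$
Hence Theorem 6 and Lemma 7 apply.

Fix $G\in\mathcal F$ and assign it to level $0$. When a run of its assigned level $h$ removes $\hat G$ from the subspace, reassign $G$ to level $h+1$. There it first waits for the requested restart. From that restart on, it lies in the level's subspace until it is removed again.

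At level $h$ the wait lasts at most $K_h+J$ rounds, in which $G$ gains at most $3K_h$. Each run adds at most $2U_hK_h$. The gain of $G$ during its stay at level $h$ thus never exceeds
$$B_h:=5k^{h+1}U_hK_h .$$
By (5),
$$K_he^{\delta U_h/(2k)}\ge K_h(45k^3U_0)^{h+1}\ge45k^{h+3}U_hK_h\ge B_h+B_{h+1}.$$
So Lemma 7 shows that a completed stay at level $h$ has total gain at most $-B_{h+1}$.

If $G$ is at level $h\ge1$ at time $T$, its gain is at most $-B_1-\dots-B_h+B_h\le0$. If it is at level $0$, its gain is at most $B_0$. By Proposition 2,
$$\mathrm{Reg}^\psi(T)\le B_0=20\kappa k^3U_0^2/\delta=\mathrm{poly}(D).$$
Undoing the scaling in (1) multiplies this by $4d^2$. ∎

The proof compares losses only within a block. The same bound therefore holds if the loss functions change arbitrarily between blocks.

### 5.3 Per-iteration complexity

Level $h\ge1$ is idle before round $K_h$, so $O(\log(t+1))$ levels are active in round $t$. Each has at most $2k$ open accounts. A level restarts at most once per boundary, and so performs $O(kU_h)$ steps there. Every failed validation ends a step.

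Lemma 3 is therefore called $\mathrm{poly}(D,\log(t+1))$ times per block, with $1/\epsilon_b\le4Jt^2$. Its two versions give the two running times in Theorem 1. Appendix F treats rounding.

## 6 Conclusion

On rational polytopes, efficient self-play keeps linear, fixed-degree polynomial and profile swap regret bounded for all time. An optimization oracle suffices, and fixed points need not move slowly. Natural next steps are to lower the degree of the polynomial and to derandomize the faster implementation. Our bound depends on encoding lengths, so it does not give horizon independence on curved convex bodies.

## References

- O. Abbadi, R. Laraki, P. Mertikopoulos (2026). Constant regret in general games via higher-order optimism. arXiv:2609.04113.
- I. Anagnostides, G. Farina, M. Fishelson, H. Luo, J. Schneider (2026). Swap regret minimization through response-based approachability. arXiv:2602.06264.
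- E. R. Arunachaleswaran, N. Collina, Y. Mansour, M. Mohri, J. Schneider, B. Sivan (2025). Swap regret and correlated equilibria beyond normal-form games. arXiv:2502.20229.
- Y. Dagan, N. Eisen, L. Erez, T. Koren (2026). Optimistic Hedge in general-sum games: fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078.
- C. Daskalakis, M. Fishelson, N. Golowich (2021). Near-optimal no-regret learning in general games. *NeurIPS*.
- C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, J. Schneider (2025). Efficient learning and computation of linear correlated equilibrium in general convex games. arXiv:2412.20291.
- M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- J. Ha (2026). A horizon-independent regret bound for Optimistic Hedge in general-sum games. arXiv:2609.22839.
- N. Karmarkar (1984). A new polynomial-time algorithm for linear programming. *Combinatorica* 4.
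- M. Liu, G. Farina, A. Ozdaglar (2026). Constant individual regret in general games. arXiv:2608.31166.
- Mai (2026). Preprint on constant swap regret, as cited by Pollatos and Marchesi (2026).
- C. Papadimitriou, T. Roughgarden (2008). Computing correlated equilibria in multi-player games. *J. ACM* 55.
- V. Pollatos, A. Marchesi (2026). Breaking the square-root barrier for linear swap regret in polyhedral games. arXiv:2611.33081.
- A. Soleymani, G. Piliouras (2026). Multiplicative optimism for constant regret in games. arXiv:2609.21976.
- G. W. Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.
- M. J. Todd (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.* 38.
- B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm (2024). Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. arXiv:2402.09670.
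- B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm (2025). Learning and computation of Φ-equilibria at the frontier of tractability. arXiv:2502.18582.

## Appendix A: Valid Tests

*Proof of Proposition 2.* For each vertex $a'$, consider the cell of signals in $\Omega$ to which $a'$ is a best response. The function $\operatorname{gap}(a,\cdot)$ is affine on each cell. Validity is thus equivalent to the finitely many inequalities $g_G(a,\omega)\le\operatorname{gap}(a,\omega)$ in which $\omega$ is a vertex of a cell.

These inequalities have polynomial encoding length. Every minimal face of the polyhedron of valid tests therefore contains a point of polynomial encoding length. The objective is bounded above by $2T$, which proves (2).

For (1), the test $\langle\ell,a-\phi(a)\rangle$ is valid for every $\phi\in\Phi^\psi$. For profile swap regret, restrict the decompositions to vertices of $P$ and vertices of cells. This gives a feasible finite linear program whose value is at least $\mathrm{ProfReg}$. Its dual maximizes the gain over the valid tests that use only the features $(1,a)$.

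For (3), the minimax theorem gives
$$\min_{x\in P}\max_{\omega\in\Omega}\big[g_G(a,\omega)-\langle\ell,a-x\rangle\big]=\max_{\omega\in\Omega}\big[g_G(a,\omega)-\operatorname{gap}(a,\omega)\big].$$
Each side is a linear program with a separation oracle, so (T1) solves both. If the value is positive, return an optimal $\omega$. Otherwise, decompose an optimal $x$ into vertices. ∎

## Appendix B: Computing the Base Distribution

*Proof of Lemma 3.* We validate every test at each vertex encountered and stop at the first failure. Let $c=1/(4d)$ and
$$Y(a,u)=\big(V(a),\ \operatorname{sym}(V(a)u^\top)-cS(a)\big).$$
With the Frobenius norm on matrices, $\|Y\|\le4$. It suffices to bring $\mathbb E_\nu Y$ within $\epsilon$ of the cone $\mathcal T=\{(0,X):X\succeq0\}$.

**A response oracle.** Given $\zeta=(\theta,Q)$ with $Q\succ0$ and $\|\zeta\|\le2$, we find $(a,u)$ with $\langle\zeta,Y(a,u)\rangle\ge-\epsilon/4$. Writing $\|x\|_Q^2=x^\top Qx$, we have
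$$\langle\zeta,Y(a,u)\rangle=\sum_ew_e\,\mathbb E\big[\langle\theta+Qu,a-a'_e\rangle-c\|a-a'_e\|_Q^2\big].$$
Let $F_{u_0}(a)=\langle\theta+Qu_0,a\rangle+c\|a\|_Q^2$. For $u=u_0+2ca$, expanding the square gives
$$\langle\theta+Qu,a-a'\rangle-c\|a-a'\|_Q^2=F_{u_0}(a)-F_{u_0}(a').\tag{6}$$

For the deterministic version, take $u_0=0$ and start at any vertex. While a vertex returned by validation improves $F_0$ by more than $\epsilon/4$, move to it. Since $|F_0|\le3$, this stops within $24/\epsilon$ moves. Return $(a,2ca)$.

For the randomized version, call $u$ *good* if some vertex $a$ makes the left side of (6) nonnegative for every $a'\in\mathcal A$. Since $Q\succ0$, this $a$ is the unique maximizer of $\langle\theta+Qu,\cdot\rangle$, and one oracle call finds it.

Let $a(u_0)$ maximize $F_{u_0}$ over $\mathcal A$, with a fixed tie-breaking order. By (6), the piecewise translation $u_0\mapsto u_0+2c\,a(u_0)$ takes only good values. It is injective, because a good $u$ determines its vertex. It therefore preserves volume, and it maps $(1-2c)\mathbb B$ into $\mathbb B$. A uniform $u\in\mathbb B$ is thus good with probability at least $(1-2c)^d\ge1/2$.

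Goodness depends on the signs of at most $|\mathcal A|^2\le2^{\mathrm{poly}(D)}$ nonconstant affine functions of $u$. Sampling $u$ to polynomially many bits therefore keeps the probability above $1/4$. We resample until $\langle\zeta,Y\rangle\ge0$, which can be checked exactly.

**Combining responses.** Run the ellipsoid method on $\{\|\zeta\|\le2,\ Q\succ0\}$. At a center $\zeta$ in this set, obtain a response $Y$ and keep the halfspace $\langle\cdot,Y\rangle\le\langle\zeta,Y\rangle$. If $Y=0$, we are already done.

Suppose the convex hull of the responses is farther than $\epsilon$ from $\mathcal T$. Separation gives a unit vector $\zeta_0=(\theta_0,Q_0)$ with $Q_0\succeq0$ and $\langle\zeta_0,Y\rangle<-\epsilon$ for every response. The ball of radius $\epsilon/(32d)$ about $\zeta_0+(0,\epsilon I/(16d))$ then survives every cut. This is impossible after $\mathrm{poly}(d)\log(2/\epsilon)$ iterations.

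Apply this procedure with $\epsilon/2$. Then find the mixture weights by minimizing the distance to $\mathcal T$ to accuracy $\epsilon/2$, which is an explicit convex program. ∎

## Appendix C: Gain Along a Geometric Ramp

*Proof of Lemma 4.* Let $N=\sum_id_i\le nd$, and norm $\mathbb C^N$ by the largest Euclidean norm of a player's component. Let $\bar x_i$ be the mean vertex under $\nu_i$. Line 5 gives
$$x_i^j=\bar x_i-\eta s_j\Gamma_i\ell_i^{j-1},\qquad\Gamma_i=\mathbb E_{\nu_i}[a(u-\bar u)^\top]\,W_i .$$
The expectation has norm at most one. So $\Gamma=\operatorname{diag}(\Gamma_i)$ satisfies $\|\Gamma\|\le1$ and $\|\Gamma\ell^1\|\le A\le1$.

**Complex extension.** Let $\Lambda(\zeta)=(\ell_i(\bar x_{-i}+\zeta_{-i}))_i$ and $\varrho=1/(12nd^2)$, so that $\eta=\varrho/(16nd)$. Suppose $\|\zeta\|\le\varrho$. By (1), each $\bar x_i+\zeta_i$ is a complex affine combination of points of $P_i$ whose coefficients have total modulus at most $1+\sqrt2/(3n)$. Multi-affinity gives $\|\Lambda(\zeta)\|\le e^{\sqrt2/3}<2$.

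Cauchy's estimates on complex lines give $\|\Lambda'(0)\|\le2/\varrho$ and, for $\|\zeta\|\le\varrho/2$,
$$\|\Lambda(\zeta)-\ell^1\|\le\frac{4\|\zeta\|}\varrho,\qquad\|\Lambda(\zeta)-\ell^1-\Lambda'(0)\zeta\|\le\frac{4\|\zeta\|^2}{\varrho^2}.\tag{7}$$

Define polynomial maps by $F_1(s)=\ell^1$ and $F_j(s)=\Lambda(-\eta s\Gamma F_{j-1}(\rho s))$. Then $\ell^j=F_j(s_j)$. By induction on $j$, the maps $F_j$ and $F_{j'}$ agree to order $s^{j-1}$ whenever $j'\ge j$.

On $|s|\le2$, induction with the first bound of (7) gives $\|\Gamma F_j\|\le2A$, and the argument of $\Lambda$ has norm at most $\varrho A/4$. Let $X=-\eta\Lambda'(0)\Gamma$, so $\|2X\|\le1/(4nd)$. The second bound gives
$$\|F_j(s)-\ell^1-sXF_{j-1}(\rho s)\|\le A^2/4 .$$
Iterating this inequality yields
$$\Big\|F_j(s)-\sum_{p<j}\rho^{p(p-1)/2}s^pX^p\ell^1\Big\|\le A^2\qquad(|s|\le2).\tag{8}$$

**Coefficient bounds.** Write $v^\top F_j(s)_i=\sum_ph_{jp}s^p$ and $c_p=v^\top((2X)^p\ell^1)_i$. By (8) and Cauchy's estimates,
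$$\big|2^ph_{jp}-\mathbf 1_{p<j}\,\rho^{p(p-1)/2}c_p\big|\le A^2.\tag{9}$$
The eigenvalues of $2X$ have modulus at most $1/(4N)$. The nonleading coefficients of its characteristic polynomial thus have total modulus at most $(1+\frac1{4N})^N-1<1$. Cayley–Hamilton and induction give $|c_p|\le\max_{p'<N}|c_{p'}|$ for every $p$.

Let $f(s)=\sum_{p<q}h_{Jp}s^p$ and $\|f\|=\max_{[0,1]}|f|$. By (3), $N\le q$. For $p<N$, (T4) gives $|h_{Jp}|\le(2q^2)^p\|f\|$, and $\rho^{p(p-1)/2}\ge1/2$. Using (9) first for $j=J$ and $p<N$, and then for all $j$ and $p$, gives
$$2^p|h_{jp}|\le C:=2(4q^2)^N\|f\|+3A^2 .$$

If $j\ge q$, the series of $z_j$ and $f(s_j)$ differ only in degrees at least $q$, so $|z_j-f(s_j)|\le2^{1-q}C$. If $j<q$, their constant terms agree and $s_j\le\rho^{q^5}\le2^{-q}$, so the difference is at most $2Cs_j\le2^{1-q}C$. By (3), in both cases
$$|z_j-f(s_j)|\le2^{-q/2}(\|f\|+A^2).\tag{10}$$

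**Summation.** We have $s_j-s_{j-1}=q^{-4}s_j$. By (10) and (T4), for $s\in[s_{j-1},s_j]$ both $z_{j-1}$ and $z_j$ lie within
$$\Theta=3q^{-2}\|f\|+2^{-q/2}A^2$$
of $f(s)$. Hence $z_{j-1}z_j\ge f(s)^2/2-3\Theta^2$.

By (T4) again, $|f|\ge\|f\|/2$ on a subinterval of $[0,1]$ of length $1/(4q^2)$. Therefore $\int_{s_1}^1f^2\ge(\frac1{16q^2}-2^{-q})\|f\|^2$, and
$$\sum_{j=2}^Js_jz_{j-1}z_j\ge q^4\Big(\frac12\int_{s_1}^1f^2-3\Theta^2\Big)\ge\Big(\frac{q^2}{32}-55\Big)\|f\|^2-6q^42^{-q}A^4 .$$
Finally, (10) gives $\max_jz_j^2\le8\|f\|^2+2^{1-q}A^4$. For $q\ge64$ we have $q^2/32-55\ge8$ and $6q^4+2\le2^{q/2}$, which proves the lemma. ∎

## Appendix D: Displacement Bounds

*Proof of Lemma 5.* Expand $M=\sum_r\lambda_rz_ru_r^\top$ as follows. Each tuple $(a,u,e,a')$ gives a term with $z_r=a-a'$, $u_r=u$ and $\lambda_r=\nu(a,u)\,w_e\Pr[a'_e=a'\mid a]$. Each coordinate vector gives a term with $z_r=u_r$ equal to that vector and $\lambda_r=2\epsilon_b$.

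Put $Z=\sum_r\lambda_rz_rz_r^\top=\mathbb E_\nu S+2\epsilon_bI$. By (2), $\operatorname{sym}M\succeq Z/(4d)\succ0$. Jensen's inequality gives the first claim:
$$\sum_ew_em_{ep}^2\le v_p^\top Zv_p\le4d\,v_p^\top Mv_p\le4d\sigma_p .$$

For the second, $\det M\ge\det\operatorname{sym}M$, because $\det(I+X)\ge1$ for skew-symmetric $X$. Let $\mathcal I$ range over sets of $d_i$ indices, with $\lambda_{\mathcal I}=\prod_{r\in\mathcal I}\lambda_r$. The Cauchy–Binet formula gives
$$\det M\ge(4d)^{-d}\sum_{\mathcal I}\lambda_{\mathcal I}(\det z_{\mathcal I})^2\ge(4d)^{-d}\Delta\sum_{\mathcal I}\lambda_{\mathcal I}|\det z_{\mathcal I}|.$$

Let $\bar z=\sum_r\lambda_rt_rz_r$, where $t_r$ is the sign of $\langle v_p,z_r\rangle$. Replacing a column of $M$ by $\bar z$ amounts to replacing one coordinate of each $u_r$ by $t_r$. The modified vectors have norm at most $\sqrt2$. By Cauchy–Binet and Hadamard's inequality, the new determinant has modulus at most $2^{d/2}\sum_{\mathcal I}\lambda_{\mathcal I}|\det z_{\mathcal I}|$.

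Cramer's rule now bounds each coordinate of $M^{-1}\bar z$ by $(6d)^d/\Delta$, so $\|M^{-1}\bar z\|\le\chi$. Hence
$$\sum_ew_em_{ep}\le\langle v_p,\bar z\rangle=\langle M^\top v_p,M^{-1}\bar z\rangle\le\chi\sigma_p .\qquad∎$$

## Appendix E: The Projective Ellipsoid Method

*Proof of Lemma 7.* Put $\delta_1=5k^2\delta$ and $\delta_2=30k^4\delta$.

**Probes control the ellipsoid.** Suppose a linear functional is at most $x$ on every probe and at least $-x$ at $o$. Its modulus is then at most $x$ at $o$ and at most $4kx$ at each $f_p$. So it is at most $5k^2x$ in modulus on $\mathcal E$.

Positive balances give $R_I/K\le\delta$ on the probes at every boundary. Thus $|R_I/K|\le\delta_1$ on $\mathcal E$ at every boundary before event (b), and $|\lambda|\le\delta_1$ on $\mathcal E$ in both (b) and (c). Likewise $|\gamma|\le5k^2$, so $|\lambda'|\le\delta_2$ on $\mathcal E$ and $|\lambda'|\le5\delta_2<1$ on its $3$-dilate. The projective map therefore sends the current ellipsoid to an ellipsoid.

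**Invariants.** For $G\in\mathcal F$ with $\hat G\in H$, start with $\tau_G=1$. Subtract $\lambda'(\hat G)$ from $\tau_G$ at each step of type (b) or (c). Let $R$ be the gain functional of the run so far. We claim that after $m$ steps
$$\tau_G\ge1,\qquad0\in\mathcal E,\qquad\hat G/\tau_G\in\mathcal E,\qquad R(\hat G)/K+\tau_G\le1+m.\tag{11}$$

All cuts retain $0$ and $\hat G/\tau_G$, since $G$ is valid and $\tau_G\ge1$. The projective map fixes $0$ and sends $\hat G/\tau_G$ to $\hat G/\tau'_G$, where
$$\tau'_G=\tau_G-\lambda(\hat G)+\delta_1\ge(1-\delta_1)\tau_G+\delta_1\ge1 .$$
A valid test gains at most $2J$ per block, so $R_I(\hat G)/K\le\lambda(\hat G)+2J/K$. Thus $R(\hat G)/K+\tau_G$ grows by at most $\delta_1+2J/K\le1$ per step. This proves (11).

At any time during step $m+1\le U$, the further gain is at most $K\delta_1\tau_G+2J$. The gain since the run began is then at most $(m+2)K\le2UK$.

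**Volume.** Let $p=\dim H+1\in[3,2k]$. The projective map has Jacobian $(1-\lambda'(z))^{-p}$.

In case (b), we have $\lambda'(o)\le-\delta$. Also $(1-x)^{-p}\le1+px+2p^2x^2$ for $|x|\le1/(4p)$. Averaging over $\mathcal E$ bounds the volume ratio by
$$1-3\delta+8k^2\delta_2^2\le e^{-2\delta}.$$
In cases (a) and (c), (T2) bounds the ratio by $e^{-1/(20k)}(1-5\delta_2)^{-2k}\le e^{-2\delta}$. We reserve a factor $e^\delta$ per step for outward rounding.

After $U$ steps, some semi-axis has length at most $2^Le^{-\delta U/k}$. Since $0\in\mathcal E$, we can compute a rational $v\in H$ with $1\le\|v\|\le2$ and
$$|\langle v,z\rangle|\le2^{L+3}e^{-\delta U/k}\qquad(z\in\mathcal E).$$

**Rounding.** Apply (T3) to $v$, obtaining an integer $m$ and a vector $\bar v$. Then $\langle\bar v,v\rangle>0$, so $H'=H\cap\bar v^\perp$ is a hyperplane of $H$.

Suppose $\hat G\notin H'$. The denominator bound gives $|\langle\bar v,\hat G\rangle|\ge2^{-L}$, while $|\langle mv-\bar v,\hat G\rangle|\le2^{-L-1}$. By (11),
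$$2^{-L-1}\le m|\langle v,\hat G\rangle|\le m\,2^{L+3}e^{-\delta U/k}\tau_G .$$
Hence $\tau_G\ge e^{\delta U/k}/C_0\ge e^{\delta U/(2k)}$, and (11) gives the claimed bound on the gain. This bound is negative by (5). The zero test has gain zero, so $\hat0\in H'$. ∎

## Appendix F: Finite-Precision Implementation

We assume that signals are available to any requested polynomial number of bits. Validations and base distributions are rational, and (2) holds for them exactly.

**Ellipsoids.** Each subspace is defined by at most $k$ integer vectors of length $\mathrm{poly}(D)$. A step changes the widths of the ellipsoid by at most a constant factor. Its semi-axes therefore stay within $2^{\pm O(L+U)}$, and it can be rounded outward to $\mathrm{poly}(D,U)$ bits within the reserved factor $e^\delta$. All tests and budgets in block $b$ thus have $\mathrm{poly}(D,\log(b+1))$ bits.

**Play and feedback.** The remaining approximations concern $W$, the played probabilities, the signals and the recorded gain functional. We have
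$$W=M^\top\varphi(MM^\top),\qquad\varphi(x)=\min\{x^{-1/2},\chi x^{-1/4}\},$$
and every singular value of $M$ is at least $\epsilon_b$. So $W$ can be computed to any polynomial number of bits in polynomial time.

Compare the implemented block with the exact block that starts from the same base distributions. The recursion has $J$ Lipschitz steps. Hence $\mathrm{poly}(D,\log(b+1))$ bits suffice for two guarantees:

- Each recorded balance drops by at most $r_e+1/(80b^2)$, where $r_e$ refers to the exact block.
- For every test in $\mathcal F$, the recorded and actual gains of the block differ by at most $1/(80b^2)$.

The first error adds at most $1/(10b^2)$ to $\Psi_i$. Since $(\frac12+\frac1{10})\sum_bb^{-2}<1$, the induction in Theorem 6 is unchanged. Section 5.2 then applies to the recorded functional, with the per-block bound $2J+1$ in place of $2J$, which its estimates allow. The second error adds less than one to the final regret.
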